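# ON THE CALCULATION OF A GENERALIZED GRADIENT IN POLYNOMIAL TIME FOR THE MARGINAL FUNCTION OF A STABLE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Decomposition and design problems often call for the minimization of a marginal function

$$m(\omega):=\inf\{f(\omega,x)\mid g_i(\omega,x)\le 0,\ 1\le i\le p;\ \ g_j(\omega,x)=0,\ p<j\le p+q\},$$

where the program is smooth in $(\omega,x)\in R^r\times R^s$ and convex in $x$. We call the program *stable* at $\bar\omega$ if its solutions and its multipliers at $\bar\omega$ form nonempty bounded sets. In that case $m$ is Lipschitz near $\bar\omega$, and bundle or subgradient methods ask for one element of Clarke's generalized subdifferential $\partial m(\bar\omega)$ [2]. The natural candidate is

$$\nabla_\omega f(\bar\omega,\bar x)+[\nabla_\omega g(\bar\omega,\bar x)]^*\bar y, \tag{1.1}$$

where $\bar x$ is a solution and $\bar y$ a multiplier. For a degenerate program, even a linear one, this vector may lie outside $\partial m(\bar\omega)$. The problem is to find a pair $(\bar x,\bar y)$ for which it lies inside.

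Gauvin-Dubeau [6] treated the case of unique multipliers and Outrata [18] that of a unique solution. Dien-Luc [4] justified (1.1) when the solution map has a smooth selection (see also [14]). For linear programs at the remaining points they obtained a generalized gradient under four additional hypotheses ([4], Proposition 3.2): a constant rank condition holds, an auxiliary program is finite, the directional derivative $m'(\bar\omega;\cdot)$ is convex, and a suitable point of differentiability of an auxiliary value function is known. Later methods rely on Nesterov's lexicographic derivative [17]. They cover parameters in the right-hand side of a linear program [9], and programs with independent active gradients and a strong second order condition [24]. Song-Barton [23] cover convex programs with a unique solution, jointly convex programs, and linear programs with parameters in the objective. For $r=2$, four directional derivatives yield a generalized gradient [12]. De Wolf-Smeers [3] describe the subdifferential of the value of a linear program as a function of the matrix coefficients, but when these coefficients are tied together through $\omega$ the chain rule gives only an outer estimate. Most recently, Bolte-Pauwels-Traoré [1] proved, for definable data and without uniqueness assumptions, that (1.1) is a selection of a conservative field. As they point out, it need not be a generalized gradient.

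Here we solve the problem for every stable linear program. The objective, the matrix and the right-hand side may all depend on $\omega$, and none of the four hypotheses is needed. If the data and their first derivatives at $\bar\omega$ are rational, then a pair for which (1.1) belongs to $\partial m(\bar\omega)$ can be computed exactly, by a deterministic algorithm, in polynomial time (Theorem 3.1). The vector obtained is a limit of gradients of $m$, and it is the lexicographic derivative in any prescribed rational basis. The same holds for stable convex quadratic programs. To our knowledge, no deterministic polynomial method was known in this generality.

The pair is selected by $r$ nested games. The difficulty is that their obvious descriptions, as well as the usual bounds on the length of the numbers in them, grow exponentially with $r$. We show that the number of inequalities can be kept constant, and that the logarithm of a certain product of lattice determinants grows at most linearly. We also show that evaluating a gradient at a nearby point of polynomial length cannot replace the algorithm, and that it is NP-hard to decide whether a second generalized gradient exists.

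Section 2 derives the selection rule for general convex programs. Section 3 contains the algorithm and the complexity results.

## 2. Preliminary Results

We assume that $f,g$ are continuously differentiable, that $f(\omega,\cdot)$ and $g_i(\omega,\cdot)$, $i\le p$, are convex, and that $g_j(\omega,\cdot)$, $j>p$, are affine.

Let $\phi$ be a real function on a product $Z=X\times Y$. We denote by $\operatorname{Sad}(\phi,Z)$ the set of its saddle points, that is, of those $(x,y)\in Z$ for which

$$\phi(x,y')\le\phi(x',y),\qquad\forall (x',y')\in Z.$$

Suppose that this set is nonempty. Then $\phi$ has a constant value $\operatorname{val}(\phi,Z)$ on it. Moreover, it is the product of the set of minimizers of $\sup_{y\in Y}\phi(\cdot,y)$ on $X$ and the set of maximizers of $\inf_{x\in X}\phi(x,\cdot)$ on $Y$, and both extrema equal $\operatorname{val}(\phi,Z)$ ([20], Lemma 36.2). Put

$$\Lambda:=R^p_+\times R^q,\qquad L(\omega,x,y):=f(\omega,x)+\langle y,g(\omega,x)\rangle,$$

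$$Z(\omega):=\operatorname{Sad}(L(\omega,\cdot),R^s\times\Lambda).$$

When $Z(\omega)$ is nonempty, it is the product $S(\omega)\times K(\omega)$ of the solution set and the multiplier set, and the saddle value is $m(\omega)$. Stability is the following condition.

(**C**) *The set $Z(\bar\omega)$ is nonempty and bounded.*

It holds when $S(\bar\omega)$ is nonempty and bounded and Robinson's regularity condition (Slater's condition, if $q=0$) is satisfied. In particular, it follows from the standing assumptions of [4]. For a linear program it means that the program and its dual remain solvable under all small changes of the data [19].

The next two lemmas are forms of the marginal value theorem of Mills [16], Williams [25] and Gol'shtein [8]. We include proofs, since we need the behaviour of the saddle points as well as that of the values.

LEMMA 2.1. *Let $Z=X\times Y$ be compact, let $\phi,\psi,\psi_\nu$ be continuous on $Z$, and suppose that $\psi_\nu\to\psi$ uniformly, $t_\nu\to0+$ and $(x_\nu,y_\nu)\in\operatorname{Sad}(\phi+t_\nu\psi_\nu,Z)$. Put $Z':=\operatorname{Sad}(\phi,Z)$. Then every accumulation point of $(x_\nu,y_\nu)$ belongs to $\operatorname{Sad}(\psi,Z')$, and*

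$$[\operatorname{val}(\phi+t_\nu\psi_\nu,Z)-\operatorname{val}(\phi,Z)]/t_\nu\longrightarrow\operatorname{val}(\psi,Z').$$

PROOF. Let a subsequence converge to $(x^*,y^*)$. By continuity $(x^*,y^*)\in Z'$. Denote the two values in the quotient by $v_\nu$ and $v$. For $(x',y')\in Z'$ we have $\phi(x_\nu,y')\ge v\ge\phi(x',y_\nu)$ and

$$(\phi+t_\nu\psi_\nu)(x_\nu,y')\le v_\nu\le(\phi+t_\nu\psi_\nu)(x',y_\nu).$$

Hence

$$\psi_\nu(x_\nu,y')\le(v_\nu-v)/t_\nu\le\psi_\nu(x',y_\nu).$$

In the limit $\psi(x^*,y')\le\psi(x',y^*)$, which is the first assertion. The choice $(x',y')=(x^*,y^*)$ shows that the quotient tends to $\operatorname{val}(\psi,Z')$ along the subsequence. Since $Z$ is compact, the whole sequence of quotients has this limit. The lemma is proved.

LEMMA 2.2. *Under* (**C**) *there are an open ball $\Omega$ centred at $\bar\omega$ and a compact product set $Z^*$ such that*

$$Z(\omega)=\operatorname{Sad}(L(\omega,\cdot),Z^*)\ne\emptyset,\qquad\forall\omega\in\Omega.$$

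*On $\Omega$ the map $Z(\cdot)$ is upper semicontinuous, $m$ is Lipschitz, and*

$$m'(\omega;w)=\operatorname{val}(\langle\nabla_\omega L(\omega,\cdot),w\rangle,Z(\omega)),\qquad\forall w\in R^r, \tag{2.1}$$

*where the function on the right has a saddle point.*

PROOF. Let $O$ be a product of two open balls which contains $Z(\bar\omega)$. Put $Z^*:=\bar O\cap(R^s\times\Lambda)$ and $Z^*(\omega):=\operatorname{Sad}(L(\omega,\cdot),Z^*)$. The sets $Z^*(\omega)$ are convex and compact, and they are nonempty by the minimax theorem. The map $Z^*(\cdot)$ has closed graph, so it is upper semicontinuous. Since local minima of convex functions are global,

$$Z^*(\omega)\cap O=Z(\omega)\cap O.$$

If this intersection is nonempty and compact, it is open and closed in each of the convex sets $Z^*(\omega)$ and $Z(\omega)$, and so it equals both. This happens at $\bar\omega$, by (**C**). Therefore $Z^*(\omega)\subset O$ on some ball $\Omega$, and then it happens at every $\omega\in\Omega$.

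On $\Omega$ we now have $|m(\omega)-m(\omega')|\le\max_{Z^*}|L(\omega,\cdot)-L(\omega',\cdot)|$, so $m$ is Lipschitz. Lemma 2.1, applied on $Z^*$ with $\phi=L(\omega,\cdot)$ and $\psi_\nu=[L(\omega+t_\nu w,\cdot)-L(\omega,\cdot)]/t_\nu$, gives (2.1). The lemma is proved.

Fix a basis $w_1,\dots,w_r$ of $R^r$. Following Nesterov [17], put

$$h_0:=m'(\bar\omega;\cdot),\qquad h_k:=h_{k-1}'(w_k;\cdot),\quad k=1,\dots,r.$$

When these functions exist and $h_r$ is linear, the gradient of $h_r$ is called the *lexicographic derivative* of $m$ at $\bar\omega$ in the given basis. Let $\partial_Bm(\bar\omega)$ be the set of limits of gradients $\nabla m(\omega_\nu)$ with $\omega_\nu\to\bar\omega$. Its convex hull is $\partial m(\bar\omega)$ ([2], Theorem 2.5.1).

Write $G(x,y):=\nabla_\omega L(\bar\omega,x,y)$ for the vector (1.1), and define

$$Z_0:=Z(\bar\omega),\qquad Z_k:=\operatorname{Sad}(\langle G,w_k\rangle,Z_{k-1}),\quad k=1,\dots,r. \tag{2.2}$$

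Iterating the marginal value theorem along Nesterov's construction gives the selection rule.

PROPOSITION 2.1. *Let* (**C**) *hold. Then the sets $Z_k$ are nonempty and $G$ has a constant value $\zeta$ on $Z_r$. This vector is the lexicographic derivative of $m$ at $\bar\omega$ in the basis $w_1,\dots,w_r$, and*

$$\zeta\in\partial_Bm(\bar\omega)\subset\partial m(\bar\omega),\qquad\langle\zeta,w_1\rangle=m'(\bar\omega;w_1).$$

PROOF. We claim that, for every $w$, the function $\langle G,w\rangle$ has a saddle point on $Z_k$ and

$$h_k(w)=\operatorname{val}(\langle G,w\rangle,Z_k).$$

For $k=0$ this is (2.1). The passage from $k-1$ to $k$ is Lemma 2.1 on the compact set $Z_{k-1}$, with $\phi=\langle G,w_k\rangle$ and $\psi_\nu=\langle G,w\rangle$.

Each $\langle G,w_k\rangle$ is constant on $Z_k\supset Z_r$, and the constant for $k=1$ is $m'(\bar\omega;w_1)$. Since the $w_k$ form a basis, $G$ is constant on $Z_r$. The claim then gives $h_r=\langle\zeta,\cdot\rangle$.

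It remains to approximate $\zeta$ by gradients. Given $\epsilon>0$, choose an open ball $\Omega'\subset\Omega$ about $\bar\omega$ of radius less than $\epsilon$, and an open set $O\supset Z_r$, such that $\|\nabla_\omega L-\zeta\|<\epsilon$ on $\Omega'\times O$. We construct vectors $u_{r-1},\dots,u_0$ with

$$\operatorname{Sad}(\langle G,u_k\rangle,Z_k)\subset O.$$

Take $u_{r-1}=w_r$. If $u_k$ has been found and $k\ge1$, then $u_{k-1}=w_k+tu_k$ has the required property for small $t>0$. Otherwise a sequence of saddle points would accumulate outside $O$, contrary to Lemma 2.1. The same argument on $Z^*$ gives $Z(\bar\omega+tu_0)\subset O$ for small $t>0$.

Thus the open set $\{\omega\in\Omega'\mid Z(\omega)\subset O\}$ is nonempty. By Rademacher's theorem it contains a point $\omega$ at which $m$ is differentiable. By (2.1), for every $w$ there is $z\in O$ with $\langle\nabla m(\omega),w\rangle=\langle\nabla_\omega L(\omega,z),w\rangle$. Hence $\|\nabla m(\omega)-\zeta\|\le\epsilon$, and the proof is complete.

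REMARK 2.1. Choosing a vertex or the centre of $Z_0$ is not enough. Minimize $t$ subject to

$$t\ge\omega(2x-1),\qquad t\ge-3\omega(2x-1),\qquad -1\le x\le1.$$

Here $m\equiv0$. At $\bar\omega=0$ every $x\in[-1,1]$ is optimal, and the multipliers of the first two constraints are arbitrary $y_1,y_2\ge0$ with $y_1+y_2=1$. The function $G=(2x-1)(y_1-3y_2)$ is nonzero at all four vertices of $Z_0$ and at its centre.

## 3. The Linear Case

Let now

$$f(\omega,x)=\langle c(\omega),x\rangle,\qquad g_i(\omega,x)=\langle a_i(\omega),x\rangle+\alpha_i(\omega),\quad i=1,\dots,p+q.$$

Then $L(\bar\omega,\cdot)$ and the functions $\langle G,w_k\rangle$ are *bi-affine*, that is, of the form

$$\phi(x,y)=\langle Fx,y\rangle+\langle b,x\rangle+\langle d,y\rangle+\gamma,\qquad x\in R^s,\ y\in R^n,$$

with $n=p+q$. Each single step of (2.2) is a linear programming problem, but this does not give a polynomial bound for $r$ steps. Duality describes the new set of each player in terms of the old sets of both players, so the size of the descriptions may double at every step. In addition, the output of one step enters the constraint matrix of the next. We first control the number of inequalities and then the length of the coefficients. Up to and including Proposition 3.1, the dimensions $s,n,p$ are arbitrary.

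We use extended variables $\xi=(x,\sigma)\in R^s\times R^p$ and $\eta=(y,\tau)\in R^n\times R^p$. For $D\subset\{1,\dots,p\}$ we write $\sigma_D=(\sigma_i)_{i\in D}$. In either of the two spaces, $E_D$ denotes the subspace of vectors whose first block is zero and whose second block is supported in $D$.

DEFINITION 3.1. A *description* of a nonempty set $X\times Y$ consists of a partition $\{1,\dots,p\}=I\cup J$ and affine subspaces $\mathcal U\subset R^s\times R^p$, $\mathcal V\subset R^n\times R^p$ such that $\sigma_J=0$ on $\mathcal U$, $\tau_I=0$ on $\mathcal V$, and

$$X=\{x\mid(x,\sigma)\in\mathcal U\text{ for some }\sigma\ge0\},\qquad Y=\{y\mid(y,\tau)\in\mathcal V\text{ for some }\tau\ge0\}.$$

It is *rational* if $\mathcal U$ and $\mathcal V$ are defined by equations with rational coefficients.

Thus the two players share $p$ inequalities. Given a description and a bi-affine $\phi$, put

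$$\Phi(\xi,\eta):=\phi(x,y)+\sum_{j\in J}\sigma_j\tau_j-\sum_{i\in I}\sigma_i\tau_i$$

and consider the problems

$$(P_\phi)\ \begin{cases}\text{minimize }\lambda\ \text{ subject to}\\ \xi\in\mathcal U+E_J,\quad\sigma\ge0,\\ \Phi(\xi,\cdot)=\lambda\ \text{ on }\mathcal V,\end{cases}\qquad\quad(P_\phi^*)\ \begin{cases}\text{maximize }\mu\ \text{ subject to}\\ \eta\in\mathcal V+E_I,\quad\tau\ge0,\\ \Phi(\cdot,\eta)=\mu\ \text{ on }\mathcal U.\end{cases}$$

The last constraint of each problem need only be imposed at the points of an affine basis. Both are therefore linear programs with $p$ inequalities.

Let $I'$ be the set of indices $i$ such that $\sigma_i>0$ for some solution of $(P_\phi)$, and let $J'$ be its complement. This is the optimal partition familiar from Goldman-Tucker [7]. Define

$$\widetilde{\mathcal U}:=\mathcal U+E_{J\cap I'},\qquad\widetilde{\mathcal V}:=\mathcal V+E_{I\cap J'},$$

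$$\begin{aligned}\mathcal U'&:=\{\xi\in\widetilde{\mathcal U}\mid\Phi(\xi,\cdot)\text{ is constant on }\widetilde{\mathcal V}\},\\ \mathcal V'&:=\{\eta\in\widetilde{\mathcal V}\mid\Phi(\cdot,\eta)\text{ is constant on }\widetilde{\mathcal U}\}.\end{aligned} \tag{3.1}$$

LEMMA 3.1. *If $X'\times Y':=\operatorname{Sad}(\phi,X\times Y)$ is nonempty, then $(P_\phi)$ has a solution, and $(I',J',\mathcal U',\mathcal V')$ is a description of $X'\times Y'$.*

PROOF. On $\mathcal V$ we have $\Phi(\xi,\eta)=\phi(x,y)+\sum_{j\in J}\sigma_j\tau_j$. Hence, if $(\xi,\lambda)$ is feasible for $(P_\phi)$, then $x\in X$ and $\sup_Y\phi(x,\cdot)\le\lambda$.

Conversely, let $x\in X$ and suppose that $\lambda:=\sup_Y\phi(x,\cdot)$ is finite. Linear programming duality gives multipliers $\sigma_j\ge0$, $j\in J$, such that $\phi(x,y)+\sum_{j\in J}\sigma_j\tau_j$ has supremum $\lambda$ over $\mathcal V$. An affine function bounded above on an affine subspace is constant on it. Taking $\sigma_I$ from the description of $X$, we obtain a feasible point $((x,\sigma),\lambda)$.

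It follows that $(P_\phi)$ has the optimal value $\operatorname{val}(\phi,X\times Y)$, and that the $x$-components of its solutions form the set $X'$. Symmetrically, $(P^*_\phi)$ has the same optimal value, and the $y$-components of its solutions form $Y'$.

Let $(\xi,\lambda)$ and $(\eta,\mu)$ be feasible. Replacing $\tau_I$ by zero turns $\eta$ into a point of $\mathcal V$, and replacing $\sigma_J$ by zero turns $\xi$ into a point of $\mathcal U$. Therefore

$$\lambda=\phi(x,y)+\sum_{j\in J}\sigma_j\tau_j,\qquad\mu=\phi(x,y)-\sum_{i\in I}\sigma_i\tau_i,\qquad\lambda-\mu=\langle\sigma,\tau\rangle.$$

So both points are optimal if and only if $\langle\sigma,\tau\rangle=0$. By the definition of $I'$, all solutions of $(P_\phi)$ satisfy $\sigma_{J'}=0$ and all solutions of $(P^*_\phi)$ satisfy $\tau_{I'}=0$. Conversely, a feasible point with $\sigma_{J'}=0$, or with $\tau_{I'}=0$, is optimal, as one sees by pairing it with a solution of the other problem.

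It remains to compare these conditions with (3.1). A point of $\mathcal U+E_J$ belongs to $\widetilde{\mathcal U}$ exactly when $\sigma_{J\cap J'}=0$. For $i\in I$ the coefficient of $\tau_i$ in $\Phi$ is $-\sigma_i$. Hence $\Phi(\xi,\cdot)$ is constant on $\widetilde{\mathcal V}$ exactly when it is constant on $\mathcal V$ and $\sigma_{I\cap J'}=0$. Consequently

$$\mathcal U'=\{\xi\in\mathcal U+E_J\mid\sigma_{J'}=0,\ \Phi(\xi,\cdot)\text{ is constant on }\mathcal V\}.$$

Thus $\sigma_{J'}=0$ on $\mathcal U'$, and the points of $\mathcal U'$ with $\sigma\ge0$ are precisely the $\xi$-components of the solutions of $(P_\phi)$. The argument for $\mathcal V'$ is symmetric. The lemma is proved.

To measure the coefficients we use the height of a subspace in the sense of Schmidt [21]. For a rational linear subspace $W$, the *height* $H(W)$ is the volume of a fundamental parallelepiped of the lattice of integer points of $W$, with $H(\{0\})=1$. By the Cauchy-Binet formula, $H(W)^2$ is the sum of the squares of the maximal minors of a lattice basis. We need three elementary properties.

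(a) $H(W)\ge1$, and $H(W)$ is at most the product of the lengths of any integer vectors forming a basis of $W$. This follows from Hadamard's inequality.

(b) The entries of the reduced row echelon basis of $W$ are quotients of integers of absolute value at most $H(W)$. Indeed, by Cramer's rule they are quotients of the minors just mentioned.

(c) If all vectors of $W$ vanish in certain coordinates, then adding the corresponding coordinate subspace to $W$ does not change the height.

The next inequality bounds the two kernels of a bilinear form together. The essential point is that $H(W_1)$ and $H(W_2)$ occur only to the first power.

LEMMA 3.2. *Let $W_1,W_2$ be rational subspaces and let $\beta(u,v)=u^TMv$, where $M$ is an integer matrix of operator norm at most $\Gamma$, with $\Gamma\geq 1$. Let $\ell$ be the rank of $\beta$ on $W_1\times W_2$, and put*

$$W_1':=\{u\in W_1\mid\beta(u,W_2)=0\},\qquad W_2':=\{v\in W_2\mid\beta(W_1,v)=0\}.$$

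*Then*

$$H(W_1')H(W_2')\le\Gamma^\ell H(W_1)H(W_2).$$

PROOF. We may suppose $\ell\ge1$. The subspace $W_1'$ is rational and has codimension $\ell$ in $W_1$. The quotient of the integer lattice of $W_1$ by that of $W_1'$ is torsion free. Hence a lattice basis of $W_1'$ can be completed to a lattice basis of $W_1$ by integer vectors $u_1,\dots,u_\ell$. Let $\bar u_i$ be their orthogonal projections onto $(W_1')^\perp$. These span a parallelepiped of volume $H(W_1)/H(W_1')$. Define $v_j$ and $\bar v_j$ in the same way for $W_2$.

The matrix $(\beta(u_i,v_j))$ represents the nondegenerate form induced on $W_1/W_1'\times W_2/W_2'$, so its determinant is a nonzero integer. Since $u_i-\bar u_i\in W_1'$ and $v_j-\bar v_j\in W_2'$, we have $\beta(u_i,v_j)=\beta(\bar u_i,\bar v_j)$.

Factor the matrices with columns $\bar u_i$ and $\bar v_j$ as $O_1R_1$ and $O_2R_2$, where $O_1,O_2$ have orthonormal columns and $R_1,R_2$ are square. Then

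$$1\le|\det R_1|\,|\det(O_1^TMO_2)|\,|\det R_2|\le\frac{H(W_1)}{H(W_1')}\;\Gamma^\ell\;\frac{H(W_2)}{H(W_2')}.$$

The lemma is proved.

For a rational description, let $U,V$ be the linear subspaces parallel to $\mathcal U,\mathcal V$, and let $\hat U,\hat V$ be the linear spans of $\{1\}\times\mathcal U$ and $\{1\}\times\mathcal V$. Put

$$\Theta(\mathcal U,\mathcal V):=\max\{H(\hat U)H(V),\ H(U)H(\hat V)\},\qquad N:=s+n+p+1.$$

LEMMA 3.3. *In the situation of Lemma 3.1, suppose that the description is rational and that the coefficients of $\phi$ are integers of absolute value at most $\Delta$, with $\Delta\ge1$. Then the new description is rational and*

$$\Theta(\mathcal U',\mathcal V')\le(N\Delta)^N\,\Theta(\mathcal U,\mathcal V).$$

PROOF. Rationality is clear from (3.1). Let $W_1$ be the span of $\{1\}\times\widetilde{\mathcal U}$, and let $W_2$ be the subspace parallel to $\widetilde{\mathcal V}$. Since $\sigma_J=0$ on $\mathcal U$ and $\tau_I=0$ on $\mathcal V$, property (c) gives

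$$H(W_1)=H(\hat U),\qquad H(W_2)=H(V).$$

Consider on $W_1\times W_2$ the bilinear form

$$\beta((\theta,x,\sigma),(y,\tau)):=\langle Fx+\theta d,y\rangle+\sum_{j\in J}\sigma_j\tau_j-\sum_{i\in I}\sigma_i\tau_i.$$

Its matrix has integer entries and norm at most $N\Delta$, its rank is at most $N$, and

$$\Phi(\xi,\eta)=\beta((1,\xi),\eta)+\langle b,x\rangle+\gamma. \tag{3.2}$$

We identify its two kernels. By (3.1) and (3.2), $(1,\xi)\in W_1'$ if and only if $\xi\in\mathcal U'$. This set is nonempty by Lemma 3.1. A linear subspace which meets the hyperplane $\theta=1$ is spanned by its intersection with that hyperplane. Hence $W_1'=\hat U'$.

Fix $\xi'\in\mathcal U'$, and let $\widetilde U$ be the subspace parallel to $\widetilde{\mathcal U}$. The space $W_1$ is spanned by $\{0\}\times\widetilde U$ and the vector $(1,\xi')\in W_1'$. Therefore

$$W_2'=\{\eta\in W_2\mid\beta((0,\xi),\eta)=0,\ \forall\xi\in\widetilde U\}.$$

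On the other hand, (3.1) and (3.2) give

$$\mathcal V'=\{\eta\in\widetilde{\mathcal V}\mid\beta((0,\xi),\eta)+\langle b,x\rangle=0,\ \forall\xi=(x,\sigma)\in\widetilde U\}.$$

The first system is the homogeneous part of the second, which is consistent by Lemma 3.1. Hence $W_2'=V'$.

Lemma 3.2 now yields $H(\hat U')H(V')\le(N\Delta)^NH(\hat U)H(V)$. Exchanging the roles of the two players gives $H(U')H(\hat V')\le(N\Delta)^NH(U)H(\hat V)$. The lemma is proved.

In what follows, *polynomial time* refers to the number of bit operations of a deterministic algorithm, as a function of the total binary length of the input. We use the fact that rational linear programs can be solved, and reduced echelon forms computed, in polynomial time ([22], Chapters 3 and 13).

PROPOSITION 3.1. *Let a rational description of a set $T_0$ and bi-affine functions $\phi_1,\dots,\phi_k$ with rational coefficients be given. Suppose that the sets $T_j:=\operatorname{Sad}(\phi_j,T_{j-1})$ are nonempty. Then descriptions of $T_1,\dots,T_k$ and a point of $T_k$ can be computed in polynomial time, the number $k$ being part of the input.*

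PROOF. Multiplying each $\phi_j$ by a positive common denominator does not change its saddle points. We may thus assume that all coefficients are integers bounded by some $\Delta\ge1$ of polynomial length.

A description is stored as its partition together with the reduced echelon bases of $\hat U$ and $\hat V$. Step $j$ consists of three operations.

1. Form $(P_{\phi_j})$ from the description of $T_{j-1}$ and find its optimal value.
2. For each $i\le p$, maximize $\min\{\sigma_i,1\}$ over the solution set of $(P_{\phi_j})$. These $p$ linear programs determine $I'$.
3. Solve the linear systems (3.1) and compute the reduced echelon bases of $\hat U'$ and $\hat V'$.

By Lemma 3.1 the result describes $T_j$. The time of a step is polynomial in the lengths of $\phi_j$ and of the stored description, and only the new description is passed on to the next step.

Let $\Theta_j$ be the value of $\Theta$ after step $j$. Lemma 3.3 gives

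$$\log_2\Theta_j\le\log_2\Theta_0+jN\log_2(N\Delta). \tag{3.3}$$

By (a), $\log_2\Theta_0$ is polynomially bounded, and after step $j$ the heights of $\hat U$ and $\hat V$ are at most $\Theta_j$. By (b), the stored bases consist of at most $2N^2$ fractions whose numerators and denominators are bounded by $\Theta_j$. So the lengths of all the descriptions are bounded by one polynomial in the length of the input.

Two linear feasibility problems then give a point of $T_k$. The proof is complete.

We can now state the main result.

THEOREM 3.1. *Let the linear program satisfy* (**C**). *Suppose that $c$, $a_i$, $\alpha_i$ and their first partial derivatives have rational values at $\bar\omega$, and let $w_1,\dots,w_r$ be a rational basis of $R^r$. From these numbers one can compute in polynomial time a solution $\bar x\in S(\bar\omega)$, a multiplier $\bar y\in K(\bar\omega)$ and the vector*

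$$\zeta=[c'(\bar\omega)]^*\bar x+\sum_{i=1}^{p+q}\bar y_i\big([a_i'(\bar\omega)]^*\bar x+\nabla\alpha_i(\bar\omega)\big)$$

*in such a way that*

$$\zeta\in\partial_Bm(\bar\omega)\subset\partial m(\bar\omega).$$

*Moreover, $\zeta$ is the lexicographic derivative of $m$ at $\bar\omega$ in the given basis, and $\langle\zeta,w_1\rangle=m'(\bar\omega;w_1)$.*

PROOF. The set $R^s\times\Lambda$ has the description

$$I=\emptyset,\qquad\mathcal U=R^s\times\{0\},\qquad\mathcal V=\{(y,\tau)\mid\tau_i=y_i,\ i=1,\dots,p\},$$

for which $\Theta=2^{p/2}$. Apply Proposition 3.1 to this set and to the $r+1$ functions

$$L(\bar\omega,\cdot),\ \langle G,w_1\rangle,\ \dots,\ \langle G,w_r\rangle.$$

The successive saddle sets are $Z_0,\dots,Z_r$, which are nonempty by Proposition 2.1. We obtain a point $(\bar x,\bar y)\in Z_r$ in polynomial time. Since $\zeta=G(\bar x,\bar y)$, the remaining assertions follow from Proposition 2.1. The theorem is proved.

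COROLLARY 3.1. *Theorem 3.1 remains true, with $\zeta$ given by* (1.1), *for the objective*

$$f(\omega,x)=\tfrac12\langle Q(\omega)x,x\rangle+\langle c(\omega),x\rangle,$$

*provided that $Q(\omega)$ is symmetric and positive semidefinite for all $\omega$, and that $Q$ and its first partial derivatives are rational at $\bar\omega$.*

PROOF. A convex quadratic program with rational data can be solved exactly in polynomial time [13]. Let $x^0\in S(\bar\omega)$ be a rational solution so obtained, and put

$$f^0(\omega,x):=f(\omega,x)-\tfrac12\langle Q(\omega)(x-x^0),x-x^0\rangle.$$

This function is affine in $x$, and at $x^0$ it has the same value and the same $x$-gradient as $f$. Hence $x^0$ solves the linear program with objective $f^0(\bar\omega,\cdot)$, whose multiplier set is again $K(\bar\omega)$. Let $S^0$ be its solution set. At $\bar\omega$ we have $f\ge f^0$, with equality exactly when $Q(\bar\omega)(x-x^0)=0$. Therefore

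$$S(\bar\omega)=\{x\in S^0\mid Q(\bar\omega)(x-x^0)=0\}.$$

One step of the algorithm gives a description of $S^0\times K(\bar\omega)$. Adding the equations $Q(\bar\omega)(x-x^0)=0$ to those of $\mathcal U$, we obtain a rational description of $Z_0$.

For $x\in S(\bar\omega)$ the function $(f-f^0)(\cdot,x)$ is nonnegative and vanishes at $\bar\omega$, so its gradient at $\bar\omega$ is zero. Thus on $Z_0$ the map $G$ coincides with

$$\nabla_\omega f^0(\bar\omega,x)+[\nabla_\omega g(\bar\omega,x)]^*y,$$

which is bi-affine with rational coefficients. Propositions 3.1 and 2.1 complete the proof.

REMARK 3.1. Rationality is needed only for counting bit operations. For a stable linear program with arbitrary real data, Lemma 3.1 still leads to $\zeta$ in $r+1$ steps, and every program $(P_\phi)$ has $s+p+1$ variables and $p$ inequalities. For general convex programs Proposition 2.1 identifies a generalized gradient, but we claim no complexity bound.

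REMARK 3.2. Hansen, Ibsen-Jensen and Koucký ([10], Corollary 37) showed that Mills' marginal value of a matrix game is computable in polynomial time. This corresponds to Proposition 3.1 with $k=2$ and $T_0$ a product of simplices. Lemma 3.1 and the estimate (3.3) are what allow $k$ to be arbitrary.

Since $\zeta$ is a limit of gradients, one might try to obtain it by differentiating $m$ at a well chosen rational point near $\bar\omega$. The next result shows that every such point may require exponentially many digits. We write $e_1,\dots,e_r$ for the standard basis.

PROPOSITION 3.2. *For each $r\ge3$ there is a linear program satisfying* (**C**) *at $\bar\omega=0$, with $O(r)$ variables and constraints, whose data are affine in $\omega$ with integer coefficients of absolute value at most 3, and which has the following property. The lexicographic derivative at $0$ in the standard basis is $e_r$, while every point of differentiability $\omega$ with $\|\nabla m(\omega)-e_r\|<1$ satisfies*

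$$\omega_r>0,\qquad\omega_1/\omega_r>2^{2^{r-2}}.$$

PROOF. Minimize $t$ subject to $t\ge0$, $t\ge\omega_r$, $t\ge3\omega_r-\omega_{r-1}$ and, for $k=1,\dots,r-2$,

$$t\ge2\omega_{k+1}-\omega_k,\qquad t\ge\omega_{k+1}x_k\pm(\omega_kx_k-\omega_{k+1}),\qquad-1\le x_k\le1.$$

Slater's condition holds and $S(0)$ is nonempty and bounded, so (**C**) is satisfied. Put

$$\rho(a,b):=\min_{|x|\le1}(bx+|ax-b|).$$

If $a>|b|$, the minimum is attained at $x=b/a$ and equals $b^2/a$. We have

$$m(\omega)=\max\{\chi(\omega),\ \omega_r,\ 3\omega_r-\omega_{r-1}\},$$

$$\chi(\omega):=\max_{1\le k\le r-2}\max\{0,\ 2\omega_{k+1}-\omega_k,\ \rho(\omega_k,\omega_{k+1})\},$$

and $\chi$ does not depend on $\omega_r$.

All terms are positively homogeneous, so $h_0=m$. At $e_1$ the term $2\omega_2-\omega_1$ is inactive, the term $\rho(\omega_1,\omega_2)$ vanishes together with its gradient, and the other terms do not involve $\omega_1$. Hence $h_1$ is obtained from $m$ by deleting the two terms which contain $\omega_1$. Repeating the argument, we find

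$$h_{r-2}=\max\{0,\omega_r,3\omega_r-\omega_{r-1}\},\qquad h_{r-1}=\max\{0,\omega_r\},\qquad h_r=\omega_r.$$

As a function of $\omega_r$ alone, $m$ is the maximum of three affine functions with slopes $0,1,3$. At a point of differentiability with $\|\nabla m(\omega)-e_r\|<1$, only the one with slope 1 can be active. Thus $\omega_r>\chi(\omega)\ge0$ and $\omega_{r-1}>2\omega_r$.

If $k\le r-2$ and $\omega_{k+1}>\omega_r$, then $\omega_k>2\omega_{k+1}-\omega_r>\omega_{k+1}$. Consequently $\omega_{k+1}^2/\omega_k=\rho(\omega_k,\omega_{k+1})<\omega_r$, that is,

$$\omega_k/\omega_r>(\omega_{k+1}/\omega_r)^2.$$

Downward induction on $k$ completes the proof.

Finally, unless P = NP, Theorem 3.1 cannot be extended from one generalized gradient to two, and the convexity hypothesis of [4] cannot be tested in polynomial time. The proof adapts the known reductions for norm maximization and polytope containment [5], [15].

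PROPOSITION 3.3. *Consider linear programs which satisfy* (**C**) *at $\bar\omega=0$ and whose data are affine in $\omega$ with rational coefficients. It is NP-hard to decide whether $\partial m(0)$ has more than one element. It is also NP-hard to decide whether $m'(0;\cdot)$ fails to be convex.*

PROOF. Given a vector $a$ of $r\ge2$ positive integers, it is NP-complete to decide whether $\langle a,\pi\rangle=0$ for some $\pi\in\{-1,1\}^r$ (the partition problem [11]). Put

$$\kappa:=r-1/\max_ia_i\ge1,\qquad\Pi:=\{\pi\in[-1,1]^r\mid\langle a,\pi\rangle=0\}.$$

Minimize $t$ over $(t,\lambda,z,u,v)$ subject to

$$t\ge0,\quad t\ge\sum_iu_i+\langle\omega,z\rangle,\quad u_i\ge\pm(\omega_i-\lambda a_i),\quad v_i\ge\pm z_i,\quad\sum_iv_i\le\kappa.$$

Slater's condition holds. At $\omega=0$ every solution has $t=\lambda=0$ and $u=0$, so $S(0)$ is bounded and (**C**) is satisfied. By duality, $\min_\lambda\|\omega-\lambda a\|_1=\max_{\pi\in\Pi}\langle\pi,\omega\rangle$. Hence

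$$m(\omega)=\max\Big\{0,\ \max_{\pi\in\Pi}\langle\pi,\omega\rangle-\kappa\|\omega\|_\infty\Big\}=m'(0;\omega).$$

Suppose that no partition exists. Then each vertex $\pi$ of $\Pi$ has $r-1$ coordinates equal to $\pm1$, and the remaining one satisfies $|\pi_i|<1$ with $a_i\pi_i$ an integer. Thus $\|\pi\|_1\le\kappa$ on $\Pi$, and $m\equiv0$.

Suppose that a partition $\pi$ exists. Then $m(\pi)\ge r-\kappa>0$, whereas $m$ vanishes on all coordinate axes because $\kappa\ge1$. So $m'(0;\cdot)$ is not convex. In particular $m$ is not differentiable at $0$, and $\partial m(0)$ is not a singleton ([2], Proposition 2.2.4). The proof is complete.
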